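\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\eps}{\epsilon}

\title{Linear-Time Evaluation of Opinion Dynamics Quantities\\ on Networks with Bounded Average Edge Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Internal conflict, disagreement, polarization, controversy and the disagreement-controversy index are standard summaries of the Friedkin-Johnsen equilibrium. For an undirected graph with $n$ nodes, $m$ edges and weight ratio $r$, Xu, Bao and Zhang approximate them within a factor $1\pm\eps$ in time $O(m\log^4 n\log(r/\eps))$. Faster Laplacian solvers improve this bound, but the reduction to a solver itself costs a factor $\log n$. We remove this factor when the average edge weight is bounded, and in particular on all unweighted graphs. Our algorithm approximates all five quantities, with probability at least $9/10$, in
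\[
O\big(m+m\log(1/\eps)/\log(2\bar d)\big)
\]
arithmetic operations, where $\bar d=2m/n$. For every fixed $\eps$, and even for $\eps=(2\bar d)^{-O(1)}$, this is $O(m)$, which is optimal. For arbitrary weights with mean $\mu-1$, we reduce the problem in time $O(m)$ to two solver calls with only $O(\log(\mu/\eps))$ digits of accuracy. For polynomially bounded weights and $\bar d\ge\log^{100}n$, the total expected time is $O(m+m\log(\mu/\eps)/\log\bar d)$.
\end{abstract}

\section{Introduction}

People who are linked in a social network influence each other, yet they seldom end up agreeing. The Friedkin-Johnsen (FJ) model~\cite{FJ} explains this by tying every person to a fixed internal opinion. Its equilibrium underlies the usual measures of conflict, disagreement, polarization and controversy~\cite{CLD,MTT,MMT}.

The equilibrium solves a linear system in $M=I+L$, where $L$ is the graph Laplacian. Xu, Bao and Zhang~\cite{XBZ} wrote five such measures in terms of Euclidean norms and evaluated them with a Laplacian solver. Their main theorem gives relative error $\eps$ in expected time $O(m\log^4 n\log(r/\eps))$, where $r$ is the ratio of the largest edge weight to the smallest. For polynomially bounded weights, the solver of Jambulapati and Sidford~\cite{JS} lowers this to $m(\log\log n)^{O(1)}\log(n/\eps)$.

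The remaining factor $\log n$ does not come from the speed of the solver. A solver controls the error in the energy norm $\|x\|_M=(x^\top Mx)^{1/2}$, while the measures are norms of a different kind. Take an unweighted star in which only the center has internal opinion $1$. The centered equilibrium is an eigenvector of $M$ with eigenvalue $n+1$. Adding a vector of the same length that is supported on the leaves and sums to zero doubles the polarization, although its relative energy norm is only $\sqrt{2/(n+1)}$. So the solver has to be asked for $\Omega(\log n)$ digits even when $\eps$ is a constant.

In this paper we avoid that loss. Let $\bar d=2m/n$, and let $\mu$ be one plus the average edge weight. We approximate all five quantities, with probability at least $9/10$, within the following expected numbers of arithmetic operations (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{ll}
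\hline
Assumption & Time\\
\hline
bounded average weight & $O(m+m\log(1/\eps)/\log(2\bar d))$\\
polynomially bounded weights, $\bar d\ge\log^{100}n$ & $O(m+m\log(\mu/\eps)/\log\bar d)$\\
polynomially bounded weights & $m(\log\log n)^{O(1)}\log(\mu/\eps)$\\
\hline
\end{tabular}
\end{center}
The first bound is $O(m)$ whenever $\eps\ge(2\bar d)^{-O(1)}$, and it does not depend on the maximum degree, the smallest weight or the opinions. The second is $O(m)$ whenever $m\ge n^{1+\Omega(1)}$ and $\eps\ge n^{-O(1)}$. In both ranges the time is optimal, and the reduction of~\cite{XBZ} would take time of order $m\log n$ even with a solver that spends $O(m)$ time per digit. The third bound improves on the known one when $\mu$ and $1/\eps$ are $n^{o(1)}$, and otherwise only matches it.

The main ingredient works for arbitrary weights. In time $O(m)$ it finds a starting vector whose error in the \emph{energy} norm is at most $O(\mu^{42})$ times a norm of the solution that is \emph{smaller than the Euclidean norm}. It admits the nodes in decreasing order of degree, in doubly exponential classes. In each round few nodes are active, so their system can be solved by sampling, and each edge is scanned in only a constant number of rounds.

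\textbf{Related work.} Several later papers estimate the same quantities. Neumann, Dong and Peng~\cite{NDP} and Sun, Sun, Zhou and Zhang~\cite{SSZZ} obtain sublinear time with additive error $\eps n$, and Feng, Li and Peng~\cite{FLP} estimate single opinions with additive error. Wang, Zhang and Zhang~\cite{WZZ} obtain relative error for individual opinions by a deterministic iteration, whose time bound is at least $m$ times the maximum degree.

On unweighted graphs, variance-reduced gradient descent~\cite{JZ} solves systems in $M$ in time $O(m)$ per digit. The sparsifiers of Koutis, Levin and Peng~\cite{KLP} do the same on graphs with large enough polylogarithmic average degree. Both lead to time $O(m\log(n/\eps))$ for our problem, and together with~\cite{JS} they are the closest earlier results.

Our proof uses several known ideas. Solving on nested subspaces with increasing accuracy is the principle of cascadic multigrid~\cite{BD}. Lee~\cite{Lee} used the identity term in $I+L$ to sparsify in sublinear time. Lemma~\ref{lem:sgd} is an instance of averaged stochastic gradient descent~\cite{PJ,JKKNS}. Lemma~\ref{lem:small} accelerates it in the manner of~\cite{FGKS,LMH}, using an inexact second-order iteration~\cite{GO}; acceleration was combined with leverage-score sampling in~\cite{AKKLNS}. Lemma~\ref{lem:dense} is a variant of the linear-time sparsification of~\cite{KLP} and estimates leverage scores from a uniform sample, as in~\cite{CLMMPS}. The new part is the degree-ordered scheme of Section~\ref{sec:start}, its guarantee in a weak norm, and the resulting bounds for the five quantities.

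\section{Preliminary}

This section fixes the notation and collects the known facts that we use. As in~\cite{XBZ}, arithmetic on real numbers is exact and has unit cost. We also charge unit cost for powers, logarithms, rounding and uniform random numbers.

\subsection{Graph and Laplacian Matrix}

Let $\G=(V,E,w)$ be a simple undirected graph with $n$ nodes, $m$ edges and positive weights, given by adjacency arrays. We assume that no node is isolated, but $\G$ need not be connected. The weights are \emph{polynomially bounded} if they lie in $[n^{-c},n^c]$ for a fixed $c$. Put
\[
\bar d=\frac{2m}{n},\qquad \mu=1+\frac1m\sum_{e\in E}w_e,\qquad Q=2m\mu,\qquad k_u=1+\sum_{e\ni u}w_e .
\]
For an edge $e=uv$, let $b_e$ be the vector with entries $1$ at $u$, $-1$ at $v$ and $0$ elsewhere. The Laplacian is $L=\sum_e w_eb_eb_e^\top$, and $M=I+L$. Since $n\le 2m$, we have $\sum_u k_u\le Q$ and $\|L\|\le\operatorname{tr}L\le Q$.

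We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and
\[
\|x\|_\circ^2=\sum_{u\in V}x_u^2/k_u .
\]
From $k_u\ge1$ and $(x_u-x_v)^2\le2x_u^2+2x_v^2$ we get
\begin{equation}\label{eq:norms}
\|x\|_\circ^2\le\|x\|^2\le\|x\|_M^2\le2\sum_u k_ux_u^2 .
\end{equation}
For a random vector $y$, let $\rms_A(y)=(\E\|y\|_A^2)^{1/2}$. This quantity satisfies the triangle inequality.

For $U\subseteq V$, we identify $\R^U$ with the vectors that vanish outside $U$. We write $b_U$ for the restriction of a vector $b$, and $L_U$ and $M_U=I+L_U$ for principal submatrices. The vector $M_U^{-1}b_U$ is the $M$-orthogonal projection of $M^{-1}b$ onto $\R^U$, because $M$ maps the difference of the two to a vector that vanishes on $U$.

\subsection{Forest Matrix}

The matrix $M^{-1}$ is known as the forest matrix~\cite{CS}. Its diagonal is small at nodes with many neighbors; see~\cite{SZ} for unweighted graphs. We need the following weighted form.

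\begin{lemma}\label{lem:diag}
Let $c_u=\sum_{e\ni u}\min\{1,w_e\}$. Then $c_ux_u^2\le2\|x\|_M^2$ for all $x\in\R^V$ and $u\in V$.
\end{lemma}
\begin{proof}
For an edge $e=uv$ we have $\min\{1,w_e\}x_u^2\le2x_v^2+2w_e(x_u-x_v)^2$. Sum over the edges at $u$. Their other ends are distinct, since $\G$ is simple.
\end{proof}

\subsection{Solvers and Sparsifiers}

\begin{definition}
A \emph{$\delta$-solver} for a positive definite matrix $A$ takes a vector $r$ and returns a random vector $y$ with $\rms_A(y-A^{-1}r)\le\delta\|A^{-1}r\|_A$.
\end{definition}

Every call uses fresh randomness. Given an approximation $y$ of $M^{-1}b$, a \emph{refinement step} computes $b-My$ in time $O(m)$, applies a $\delta$-solver for $M$ to it, and adds the output to $y$. This multiplies $\rms_M(y-M^{-1}b)$ by at most $\delta$.

The next three results are not needed for bounded average weight.

\begin{lemma}[\cite{JS}]\label{lem:JS}
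For polynomially bounded weights and $\delta\le1/2$, the matrix $M$ has a $\delta$-solver with expected time $(m+n)(\log\log n)^{O(1)}\log(1/\delta)$.
\end{lemma}

This is stated in~\cite{JS} for Laplacians. It applies to $M$ after one joins a new node to all nodes by unit edges and fixes its value at zero.

\begin{lemma}[\cite{SW}]\label{lem:SW}
Given an unweighted graph with $N$ edges and $\phi\in(0,1)$, one can find in time $O(N\log^4N/\phi)$ a partition of the nodes with the following properties, with high probability. Only $O(\phi N\log^3N)$ edges join different parts. Every part induces a subgraph of conductance at least $\phi$, with volumes measured by the degrees in the whole graph.
\end{lemma}

\begin{lemma}[\cite{SS,Tropp}]\label{lem:SS}
Let $\eta\in(0,1/2]$ and $\tau_e\ge w_eb_e^\top M^{-1}b_e$. Keep each edge independently with probability $p_e=\min\{1,c\tau_e\eta^{-2}\log n\}$, where $c$ is a large constant, and give it weight $w_e/p_e$. With high probability, the resulting Laplacian $\tilde L$ satisfies $(1-\eta)M\preceq I+\tilde L\preceq(1+\eta)M$.
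\end{lemma}

\section{The Friedkin-Johnsen Model and Its Relevant Quantities}

\subsection{Friedkin-Johnsen Model}

Each node $u$ has a fixed internal opinion $s_u\in[0,1]$. It repeatedly replaces its expressed opinion $z_u$ by $(s_u+\sum_v w_{uv}z_v)/k_u$. The expressed opinions converge to $z=M^{-1}s$~\cite{FJ,BKO}. Let $\bar s$ and $\bar z$ be $s$ and $z$ with their means subtracted. Since $M\one=\one$, the two means are equal and $\bar z=M^{-1}\bar s$.

\subsection{Measures of Conflict, Disagreement, Polarization, and Controversy}

\begin{definition}[\cite{CLD,MMT,XBZ}]
The internal conflict, disagreement, polarization, controversy and disagreement-controversy index are, in this order,
\[
C_{\rm I}=\|s-z\|^2,\qquad D=\|z\|_L^2,\qquad P=\|\bar z\|^2,\qquad C=\|z\|^2,\qquad I_{\rm dc}=D+C .
\]
\end{definition}

Two linear systems determine all five quantities. The last inequality below is the reason for introducing $\|\cdot\|_\circ$.

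\begin{proposition}\label{prop:two}
Let $v=M^{-1}Ls$. Then
\[
C_{\rm I}=\|v\|^2,\qquad D=\|s-v\|_L^2,\qquad C=P+(\one^\top s)^2/n,
\]
and
\[
\|\bar z\|_\circ^2\le P,\qquad \|v\|_\circ^2\le C_{\rm I},\qquad \|v\|_\circ^2\le2D .
\]
\end{proposition}
\begin{proof}
We have $v=Lz=s-z$, which gives the first two identities. The third holds because $z$ and $s$ have the same mean. The first two inequalities follow from~\eqref{eq:norms}. By the Cauchy-Schwarz inequality, $(Lz)_u^2\le k_u\sum_{e\ni u}w_e(b_e^\top z)^2$. Dividing by $k_u$ and summing over $u$ gives the last one.
\end{proof}

\section{Approximation Algorithm for Conflict, Disagreement, Polarization, and Controversy}

By Proposition~\ref{prop:two}, it is enough to approximate $x=M^{-1}b$ with an error whose energy norm is small compared with $\|x\|_\circ$. We first show how to solve the system on a small node set without scanning its edges. We then construct the starting vector, and finally refine it.

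\subsection{Sampling Edges}

\begin{lemma}\label{lem:sample}
After $O(m)$ preprocessing, the following holds. Let $t\ge1$ and $1\le|U|\le Q/t^2$. In time $O(|U|)$ one can set up a distribution $(p_e)$ on the edges that meet $U$, from which an edge is drawn, together with its probability, in time $O(1)$. It satisfies $w_e\le2Qp_e$ and
\begin{equation}\label{eq:lev}
w_e(b_e^\top x)^2\le\frac{16Q}{t}\,p_e\,\|x\|_M^2
\end{equation}
for every $x\in\R^V$ that vanishes at the ends of $e$ outside $U$.
\end{lemma}
\begin{proof}
Call $(u,e)$ an incidence if $u\in e\cap U$, and put $\ell_{u,e}=\min\{1,w_e/c_u\}$. At most $Q/t$ incidences have $w_e>t$. The others satisfy $w_e\le t\min\{1,w_e\}$, so their values $\ell_{u,e}$ sum to at most $t$ at each node. Hence the sum of all $\ell_{u,e}$ is at most $Q/t+t|U|\le2Q/t$.

Toss a fair coin. Depending on the outcome, draw an incidence with probability proportional to $w_e$ or to $\ell_{u,e}$, and output its edge. Then
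\[
p_e\ge\frac{w_e}{2Q},\qquad p_e\ge\frac{t}{4Q}\sum_{u\in e\cap U}\ell_{u,e}.
\]
To draw an incidence, first draw its node and then its edge, using alias tables~\cite{Vose}. The tables for the second step do not depend on $U$ and are built once in time $O(m)$. Those for the first step take time $O(|U|)$.

The left side of~\eqref{eq:lev} is at most $\|x\|_M^2$. It is also at most $2w_e\sum_{u\in e\cap U}x_u^2$, which Lemma~\ref{lem:diag} bounds by $4\sum_{u\in e\cap U}(w_e/c_u)\|x\|_M^2$. Therefore it is at most $4\sum_{u\in e\cap U}\ell_{u,e}\|x\|_M^2$, and~\eqref{eq:lev} follows.
\end{proof}

Let $a_e$ be the restriction of $b_e$ to $U$. Maximizing~\eqref{eq:lev} over $x\in\R^U$ gives $w_ea_e^\top M_U^{-1}a_e\le16Qp_e/t$. Also $\|a_e\|^2\le2$. So, for $y\in\R^U$, the random vector $g(y)=(w_e/p_e)a_ea_e^\top y$ satisfies
\begin{equation}\label{eq:moments}
\E g(y)=L_Uy,\qquad \E\|g(y)\|^2\le4Q\|y\|_L^2,\qquad \E\|g(y)\|_{M_U^{-1}}^2\le\frac{16Q}{t}\|y\|_L^2 .
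\end{equation}

\subsection{Solving on a Small Set of Nodes}

We first treat a shifted matrix and then remove the shift. The times in this subsection exclude the preprocessing of Lemma~\ref{lem:sample}.

\begin{lemma}\label{lem:sgd}
Let $U$ and $t$ be as in Lemma~\ref{lem:sample}, and let $1\le\sigma\le Q$ and $\beta\ge1$. Then $H=\sigma I+L_U$ has an $\eta$-solver with
\[
\eta^2=e^{-2\beta}+\frac{12\sigma}{\beta t}
\]
that runs in time $O(|U|+\beta Q/\sigma)$.
\end{lemma}
\begin{proof}
Let $r$ be the input and $y^*=H^{-1}r$. Put $h=1/(16Q)$ and $T=\lceil\beta/(h\sigma)\rceil$. With independent copies $g_i$ of $g$, run
\[
y_0=0,\qquad y_{i+1}=y_i-h\big(\sigma y_i+g_i(y_i)-r\big),
\]
and return $\hat y=\frac1T\sum_{i=T}^{2T-1}y_i$. The errors $f_i=y_i-y^*$ satisfy
\begin{equation}\label{eq:sgd}
f_{i+1}=(I-hH)f_i-h\xi_i,\qquad \xi_i=g_i(y_i)-L_Uy_i,
\end{equation}
where $\xi_i$ has mean zero given the past.

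We first bound the size of the iterates. Since $\|H\|\le2Q$, we have $0\preceq(I-hH)^2\preceq I-hH$. By~\eqref{eq:moments} and $4Qh^2=h/4$,
\begin{align*}
\E\|f_{i+1}\|^2&\le\E\|f_i\|^2-h\E\|f_i\|_H^2+\frac h4\E\|y_i\|_H^2\\
&\le\E\|f_i\|^2-\frac h2\E\|f_i\|_H^2+\frac h2\|y^*\|_H^2 .
\end{align*}
Sum over $i<2T$ and use $\|f_0\|^2\le\|y^*\|_H^2/\sigma\le hT\|y^*\|_H^2$. This gives $\sum_{i<2T}\E\|f_i\|_H^2\le4T\|y^*\|_H^2$, and hence
\begin{equation}\label{eq:size}
\sum_{i<2T}\E\|y_i\|_H^2\le12T\|y^*\|_H^2 .
\end{equation}

Unrolling~\eqref{eq:sgd} gives
\[
\hat y-y^*=\frac1T\sum_{i=T}^{2T-1}(I-hH)^if_0-\sum_{j<2T}K_j\xi_j,
\qquad K_j=\frac hT\sum_{i=\max\{T,j+1\}}^{2T-1}(I-hH)^{i-1-j}.
\]
Each $K_j$ commutes with $H$ and satisfies $0\preceq K_j\preceq H^{-1}/T$. Since $H\succeq M_U$, it follows that $\|K_j\xi_j\|_H\le\|\xi_j\|_{M_U^{-1}}/T$. All cross terms have mean zero. By~\eqref{eq:moments} and~\eqref{eq:size},
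\[
\E\|\hat y-y^*\|_H^2\le\Big((1-h\sigma)^{2T}+\frac1{T^2}\cdot\frac{16Q}{t}\cdot12T\Big)\|y^*\|_H^2\le\eta^2\|y^*\|_H^2 .
\]

For the running time, store $y_i$ in the form $r/\sigma+(1-h\sigma)^iy_i'$. Then $y'_{i+1}=y'_i-h(1-h\sigma)^{-i-1}g_i(y_i)$, so a step reads and changes at most two entries. The vector $y_0'$ and each of these changes enter $\hat y$ with a coefficient that is an explicit geometric sum. Thus $\hat y$ is computed in time $O(|U|+T)$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\sigma\ge2$ and $1\le|U|\le Q/\sigma^{14}$. Then $M_U$ has a $\sigma^{-1}$-solver that runs in time $O(Q/\sigma^{1/3})$.
\end{lemma}
\begin{proof}
Note that $\sigma\le Q$. Apply Lemma~\ref{lem:sgd} with $t=\sigma^7$ and $\beta=c\log\sigma$, for a large absolute constant $c$. This gives an $\eta$-solver for $H=M_U+(\sigma-1)I$ with $\eta=1/(8\sigma^3)$ and time $O(Q\log\sigma/\sigma)$.

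Let $x^*=M_U^{-1}r$, where we may assume $r\ne0$. Put $B=(\sigma-1)H^{-1}$ and
\[
\Phi(x)=H^{-1}\big(r+(\sigma-1)x\big)=x^*+B(x-x^*).
\]
Let $q=1-\sigma^{-1/2}$. Starting from $x_{-1}=x_0=0$, run
\[
x_{i+1}=\tilde\Phi(x_i)+q^2(x_i-x_{i-1}),
\]
where $\tilde\Phi(x_i)=\Phi(x_i)+\xi_i$ is computed by the $\eta$-solver. The errors $f_i=x_i-x^*$ satisfy
\[
f_{i+1}=(B+q^2I)f_i-q^2f_{i-1}+\xi_i .
\]
The matrix $B$ commutes with $H$ and has eigenvalues in $[0,1-1/\sigma]$. In particular, $\rms_H(\xi_i)\le\eta(\|x^*\|_H+\rms_H(f_i))$.

Define $G_{-1}=0$, $G_0=I$ and $G_{i+1}=(B+q^2I)G_i-q^2G_{i-1}$. Then
\[
f_i=(G_i-q^2G_{i-1})f_0+\sum_{j<i}G_{i-1-j}\xi_j .
\]
Since $1-1/\sigma+q^2=2q$, every eigenvalue of $B+q^2I$ has the form $2q\cos\vartheta$. The corresponding eigenvalue of $G_i$ is $q^i\sin((i+1)\vartheta)/\sin\vartheta$, read as a limit if $\vartheta=0$. So $G_i$ has operator norm at most $(i+1)q^i$ with respect to $\|\cdot\|_H$. These bounds sum to $(1-q)^{-2}=\sigma$. Hence $\rho_i=\rms_H(f_i)/\|x^*\|_H$ satisfies $\rho_0=1$ and
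\[
\rho_i\le(2i+1)q^i+\eta\sigma\big(1+\max_{j<i}\rho_j\big).
\]
We have $(2i+1)q^i\le2/(1-q)=2\sqrt\sigma$ and $\eta\sigma\le1/4$. Induction gives $\rho_i\le3\sqrt\sigma$, and therefore $\rho_i\le(2i+1)q^i+4\eta\sigma^{3/2}$.

Finally, $M_U\preceq H\preceq\sigma M_U$, so
\[
\frac{\rms_M(f_i)}{\|x^*\|_M}\le\sqrt\sigma\,(2i+1)q^i+\frac1{2\sigma}.
\]
This is at most $1/\sigma$ after $O(\sqrt\sigma\log\sigma)$ iterations. The total time is $O(Q\log^2\sigma/\sqrt\sigma)=O(Q/\sigma^{1/3})$.
\end{proof}

\subsection{A Starting Vector in Linear Time}\label{sec:start}

Define
\[
\sigma_0=64\mu^3,\qquad \sigma_{j+1}=\sigma_j^{29/28},\qquad \theta_j=\sigma_j^{14},\qquad V_j=\{u\in V:k_u\ge\theta_j\}.
\]
The sets $V_j$ decrease with $j$. Let $J$ be the first index for which $V_J$ is empty. We will use
\begin{equation}\label{eq:levels}
|V_j|\le Q/\sigma_j^{14},\qquad \theta_{j+1}=\theta_j\sqrt{\sigma_j},\qquad \sigma_{j+1}\ge1.1\,\sigma_j,\qquad \sigma_{j+50}\ge\sigma_j^5 .
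\end{equation}

Algorithm~\ref{alg:start} makes one correction on each of $V_{J-1},\dots,V_0$. Updating the residual exactly would scan the edges between nodes of very high degree in every round. We therefore sample the edges inside $V_{j+50}$. For a vector $\Delta$, let
\[
F_j(\Delta)=\sum_{e\subseteq V_{j+50}}w_eb_eb_e^\top\Delta .
\]
Draw $e$ from the distribution of Lemma~\ref{lem:sample} with $U=V_{j+50}$ and $t=\sigma_{j+50}^7$. Form $(w_e/p_e)b_eb_e^\top\Delta$ if $e\subseteq U$, and the zero vector otherwise. Let $\tilde F_j(\Delta)$ be the average of $\lceil Q/\sigma_j\rceil$ independent such vectors, or zero if $U$ is empty.

This estimate is unbiased. For $e\subseteq U$, inequality~\eqref{eq:lev} holds for all $x\in\R^V$, so $w_eb_e^\top M^{-1}b_e\le16Qp_e/t$. Since $t\ge\sigma_j^{35}$, every fixed $\Delta$ satisfies
\begin{equation}\label{eq:noise}
\E\|\tilde F_j(\Delta)-F_j(\Delta)\|_{M^{-1}}^2\le\frac{\sigma_j}{Q}\cdot\frac{16Q}{t}\|\Delta\|_L^2\le16\sigma_j^{-34}\|\Delta\|_M^2 .
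\end{equation}

\begin{algorithm}[ht]
\caption{$\textsc{Start}(\G,b)$}\label{alg:start}
$y\gets0$\;
\For{$j=J-1,J-2,\dots,0$}{
  $r_u\gets b_u-(My)_u$ for every $u\in V_j\setminus V_{j+1}$\;
  $\Delta\gets$ the output of the solver of Lemma~\ref{lem:small} for $U=V_j$ and $\sigma=\sigma_j$ on input $r$\;
  $y\gets y+\Delta$\;
  $r\gets r-\big(M_{V_j}\Delta-F_j(\Delta)\big)-\tilde F_j(\Delta)$\;
}
\Return $y$\;
\end{algorithm}

\begin{lemma}\label{lem:start}
For arbitrary positive weights and every $b$, Algorithm~\ref{alg:start} runs in time $O(m)$. Its output satisfies
\[
\rms_M(y-x)\le4\theta_0\|x\|_\circ,\qquad\text{where }x=M^{-1}b\text{ and }\theta_0=(64\mu^3)^{14}.
\]
\end{lemma}
\begin{proof}
\emph{Error.} For fixed random choices the algorithm is linear in $b$, so we may assume $\|x\|_\circ=1$. Let $x^{(j)}$ be the $M$-orthogonal projection of $x$ onto $\R^{V_j}$. It is at least as close to $x$ as the restriction of $x$ to $V_j$. By~\eqref{eq:norms},
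\begin{equation}\label{eq:galerkin}
\|x^{(j)}-x\|_M^2\le2\sum_{u\notin V_j}k_ux_u^2\le2\theta_j^2\sum_u x_u^2/k_u=2\theta_j^2 .
\end{equation}

Let $y^{(j)}$ be the vector $y$ after round $j$, with $y^{(J)}=0$. Let $\Delta^{(j)}$ be the correction made in round $j$, and put
\[
\zeta^{(j)}=\sum_{i=j}^{J-1}\big(F_i(\Delta^{(i)})-\tilde F_i(\Delta^{(i)})\big).
\]
Both $y^{(j)}$ and $\zeta^{(j)}$ lie in $\R^{V_j}$. By lines 3 and 6, the input to the solver in round $j$ is
\[
r=\big(b-My^{(j+1)}+\zeta^{(j+1)}\big)_{V_j}.
\]
We prove by downward induction on $j$ that
\begin{equation}\label{eq:ind}
\rms_M(y^{(j)}-x)\le4\theta_j,\qquad \rms_{M^{-1}}(\zeta^{(j)})\le\sum_{i\ge j}4\sigma_i^{-2}.
\end{equation}
The last sum is less than $1$, by~\eqref{eq:levels} and $\sigma_0\ge64$. For $j=J$, the claim follows from~\eqref{eq:galerkin}, since $x^{(J)}=0$.

Assume~\eqref{eq:ind} for $j+1$. The exact solution of the system in round $j$ is
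\[
\Delta^*=M_{V_j}^{-1}r=\big(x^{(j)}-y^{(j+1)}\big)+\nu,\qquad \nu=M_{V_j}^{-1}\zeta^{(j+1)} .
\]
The two terms are the projections of $x-y^{(j+1)}$ and of $M^{-1}\zeta^{(j+1)}$ onto $\R^{V_j}$. Hence $\rms_M(\nu)\le1$ and $\rms_M(\Delta^*)\le4\theta_{j+1}+1$. We have
\[
y^{(j)}-x=(x^{(j)}-x)+\nu+(\Delta^{(j)}-\Delta^*).
\]
Lemma~\ref{lem:small}, applied conditionally on the earlier rounds, together with~\eqref{eq:galerkin} gives
\[
\rms_M(y^{(j)}-x)\le\sqrt2\,\theta_j+1+\frac{4\theta_j\sqrt{\sigma_j}+1}{\sigma_j}\le4\theta_j .
\]
It follows that $\rms_M(\Delta^{(j)})\le4\theta_j+4\theta_{j+1}\le8\theta_j\sqrt{\sigma_j}\le\sigma_j^{15}$. By~\eqref{eq:noise}, the new term of $\zeta^{(j)}$ has $\rms_{M^{-1}}$ at most $4\sigma_j^{-17}\sigma_j^{15}=4\sigma_j^{-2}$. This proves~\eqref{eq:ind}, and the case $j=0$ is the error bound.

\emph{Time.} By~\eqref{eq:levels},
\begin{equation}\label{eq:sum}
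\sum_{j\ge0}Q\sigma_j^{-1/3}=O(Q\sigma_0^{-1/3})=O(m).
\end{equation}
We obtain each $V_{j+1}$ by scanning $V_j$, so all these sets are built in time $O(m)$. We then sort the edges inside $V_0$ into lists $E_j$, where $E_j$ holds the edges inside $V_j$ that are not inside $V_{j+1}$. This also takes time $O(m)$.

Line 3 scans the edges of each node at most once in the whole run. Lines 4 and 5 and the sampling in line 6 cost $O(Q\sigma_j^{-1/3})$ in round $j$, which is covered by~\eqref{eq:sum}. The remaining part of line 6 is
\[
M_{V_j}\Delta-F_j(\Delta)=\Gamma_j\Delta+\sum_{i=j}^{j+49}\sum_{e\in E_i}w_eb_eb_e^\top\Delta .
\]
Here $\Gamma_j$ is diagonal, and its entry at $u$ is $k_u$ minus the total weight of the edges from $u$ into $V_j$. These entries start at $k_u$ and are updated by one scan of $E_j$ in round $j$. Each edge appears in the double sum in at most $50$ rounds. So the total time is $O(m)$.
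\end{proof}

\subsection{Refinement}

The next two lemmas give solvers that gain $\Omega(\log(2\bar d))$ digits in time $O(m)$.

\begin{lemma}\label{lem:light}
If $\mu=O(\bar d^{1/42})$, then $M$ has a $(2\bar d)^{-1/15}$-solver that runs in time $O(m)$.
\end{lemma}
\begin{proof}
If $\bar d\ge2^{14}$, use Lemma~\ref{lem:small} with $U=V$ and $\sigma=\bar d^{1/14}$. It applies because $n=2m/\bar d\le Q/\sigma^{14}$, and its time is $O(m\mu\bar d^{-1/42})=O(m)$. If $\bar d<2^{14}$, then $Q=O(m)$, and Lemma~\ref{lem:sgd} with $U=V$, $\sigma=t=1$ and $\beta=50$ gives a $\frac12$-solver. In both cases the accuracy is $\min\{1/2,\bar d^{-1/14}\}\le(2\bar d)^{-1/15}$.
\end{proof}

\begin{lemma}\label{lem:dense}
Suppose that the weights are polynomially bounded and $\bar d\ge\log^{100}n$. After preprocessing that takes time $O(m)$ and succeeds with probability at least $29/30$, the matrix $M$ has a $\bar d^{-1/200}$-solver with expected time $O(m)$.
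\end{lemma}
\begin{proof}
We may assume that $n$ is large, since otherwise we solve exactly. We first find bounds $\tau_e\ge w_eb_e^\top M^{-1}b_e$. The value $\tau_e=1$ is always valid. Divide the edges into $O(\log n)$ classes, in each of which the weights differ by a factor of at most $2$. In classes with fewer than $n\bar d^{9/10}$ edges, set $\tau_e=1$.

Consider any other class $E'$. Form $S\subseteq E'$ by keeping each edge independently with probability $p=\bar d^{-1/5}$. With high probability, $n\le|S|\le2p|E'|$. Apply Lemma~\ref{lem:SW} to the unweighted graph $(V,S)$ with $\phi=\bar d^{-1/10}$, which takes time $O(|E'|)$. Then turn every node of degree less than $\sqrt{\bar d}$ in $S$ into a part of its own.

Let $e\in E'$ have both ends in one part. Cheeger's inequality, applied to the original part that contains them, gives
\[
(b_e^\top x)^2\le\frac{2}{\sqrt{\bar d}}\cdot\frac2{\phi^2}\sum_{e'\in S}(b_{e'}^\top x)^2\qquad\text{for all }x .
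\]
So $\tau_e=8\bar d^{-3/10}$ is valid. For edges between different parts, set $\tau_e=1$.

We now count the latter edges. Since $\phi p|E'|\ge n\bar d^{3/5}$, the number of them in $S$ is at most
\[
O(\phi|S|\log^3n)+n\sqrt{\bar d}=O(\phi p|E'|\log^3n).
\]
Fix a partition that is crossed by $N\ge\phi|E'|$ edges of $E'$. By the Chernoff bound, fewer than $pN/2$ of them lie in $S$ with probability at most $\exp(-n\bar d^{3/5}/8)$. There are at most $n^n$ partitions, so with high probability this happens for none of them. Hence our partition is crossed by $O(\phi|E'|\log^3n)$ edges of $E'$. Summing over the classes and using $\log n\le\bar d^{1/100}$, we get
\[
\sum_e\tau_e=O(m\bar d^{-1/10}\log^3n)=O(m\bar d^{-7/100}).
\]

Apply Lemma~\ref{lem:SS} with $\eta=\bar d^{-1/100}$, and let $\tilde M=I+\tilde L$. With high probability $(1-\eta)M\preceq\tilde M\preceq(1+\eta)M$, and $\tilde L$ has $O(m\bar d^{-4/100})=O(m/\log^4n)$ edges. Its weights are polynomially bounded. If any of the size or time bounds above is exceeded, we stop and report failure.

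On success, $\|\tilde M^{-1}r-M^{-1}r\|_M\le\frac{\eta}{1-\eta}\|M^{-1}r\|_M$ for all $r$. Therefore the $\eta$-solver for $\tilde M$ from Lemma~\ref{lem:JS} is an $O(\eta)$-solver for $M$. Its expected time is $O(m)$, and its accuracy is at most $\sqrt\eta$ for large $n$.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg:eval} combines the preceding steps. It can be run with any solver for $M$.

\begin{algorithm}[ht]
\caption{$\textsc{Evaluate}(\G,s,\eps)$}\label{alg:eval}
\KwIn{a graph $\G$, internal opinions $s$, and $\eps\in(0,1/2)$}
\KwOut{estimates of $C_{\rm I}$, $D$, $P$, $C$ and $I_{\rm dc}$}
$\delta\gets\eps/(120\,\theta_0)$\;
$\tilde z\gets\textsc{Start}(\G,\bar s)$ and $\tilde v\gets\textsc{Start}(\G,Ls)$\;
refine $\tilde z$ toward $M^{-1}\bar s$ and $\tilde v$ toward $M^{-1}Ls$, each by steps whose accuracies have product at most $\delta$\;
$\tilde C_{\rm I}\gets\|\tilde v\|^2$,\quad $\tilde D\gets\|s-\tilde v\|_L^2$,\quad $\tilde P\gets\|\tilde z\|^2$\;
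$\tilde C\gets\tilde P+(\one^\top s)^2/n$,\quad $\tilde I_{\rm dc}\gets\tilde D+\tilde C$\;
\Return $\tilde C_{\rm I},\tilde D,\tilde P,\tilde C,\tilde I_{\rm dc}$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\G$ be a simple undirected graph with positive weights and no isolated nodes. Let $\bar d=2m/n$, let $\mu$ be one plus the average edge weight, and let $s\in[0,1]^n$ and $\eps\in(0,1/2)$. With probability at least $9/10$, all five outputs of $\textsc{Evaluate}(\G,s,\eps)$ lie between $1-\eps$ and $1+\eps$ times the true values. With a suitable solver, its expected number of arithmetic operations is as follows.
\begin{enumerate}
\item[(i)] If the average weight is bounded, or more generally if $\mu=O(\bar d^{1/42})$, it is
\[
O\Big(m+\frac{m\log(1/\eps)}{\log(2\bar d)}\Big).
\]
\item[(ii)] If the weights are polynomially bounded and $\bar d\ge\log^{100}n$, it is
\[
O\Big(m+\frac{m\log(\mu/\eps)}{\log\bar d}\Big).
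\]
\item[(iii)] For arbitrary weights, it is $O(m)$ plus the cost of two calls to any $\delta$-solver for $M$, where $\delta=\Theta(\eps/\mu^{42})$. For polynomially bounded weights, the total is $m(\log\log n)^{O(1)}\log(\mu/\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:start}, everything except line 3 takes time $O(m)$. We have $\log(1/\delta)=O(\log(\mu/\eps))$. In case (i), Lemma~\ref{lem:light} completes line 3 in $O(1+\log(\mu/\eps)/\log(2\bar d))$ steps of cost $O(m)$, and $\log\mu=O(\log(2\bar d))$. Case (ii) follows in the same way from Lemma~\ref{lem:dense}. In case (iii) we make one step for each vector, and the last bound is Lemma~\ref{lem:JS}.

For the error, condition in case (ii) on the success of the preprocessing. By Lemma~\ref{lem:start} and the choice of $\delta$,
\[
\rms_M(\tilde z-\bar z)\le\frac{\eps}{30}\|\bar z\|_\circ,\qquad \rms_M(\tilde v-v)\le\frac{\eps}{30}\|v\|_\circ .
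\]
By Markov's inequality, each of the bounds
\[
\|\tilde z-\bar z\|_M\le\frac\eps5\|\bar z\|_\circ,\qquad \|\tilde v-v\|_M\le\frac\eps5\|v\|_\circ
\]
fails with probability at most $1/36$. The total failure probability is at most $1/18+1/30<1/10$.

Suppose that both bounds hold. The norm $\|\cdot\|_M$ dominates both $\|\cdot\|$ and $\|\cdot\|_L$. So Proposition~\ref{prop:two} and the triangle inequality give
\[
\big|\tilde P^{1/2}-P^{1/2}\big|\le\frac\eps5P^{1/2},\qquad
\big|\tilde C_{\rm I}^{1/2}-C_{\rm I}^{1/2}\big|\le\frac\eps5C_{\rm I}^{1/2},\qquad
\big|\tilde D^{1/2}-D^{1/2}\big|\le\frac{\sqrt2\,\eps}5D^{1/2}.
\]
All three factors are below $\eps/3$, so squaring gives relative error at most $\eps$. The estimates $\tilde C$ and $\tilde I_{\rm dc}$ are sums of nonnegative terms with at most this relative error.
\end{proof}

In cases (i) and (iii), running the algorithm with $\eps\sqrt\gamma$ in place of $\eps$ makes the probability of an error above $\eps$ at most $\gamma$, by the same use of Markov's inequality.

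\section{Optimality}

A standard edge-switching argument (compare~\cite{ER}) shows that the term $O(m)$ cannot be improved at any density.

\begin{proposition}
Suppose that an algorithm approximates $D$, or $C_{\rm I}$, within a factor $1\pm\frac12$ with probability at least $9/10$ on all unweighted graphs, connected or not. Let $\G$ consist of two disjoint copies of any unweighted graph, and let $s$ be the indicator vector of one copy. On this input, the algorithm reads at least $2m/5$ entries of the adjacency arrays in expectation.
\end{proposition}
\begin{proof}
Here $Ls=0$, so $D=C_{\rm I}=0$ and the only correct output is $0$. Take an edge $uv$ of the first copy and its twin $u'v'$, and replace them by $uv'$ and $u'v$. This preserves all degrees and changes four array entries. In the new graph $Lz=M^{-1}Ls\ne0$, so both quantities are positive and the output $0$ is wrong. Hence, on $\G$, the algorithm reads one of these four entries with probability at least $4/5$. The $m/2$ choices of $uv$ give disjoint sets of entries.
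\end{proof}

\section{Conclusion}

On graphs with bounded average edge weight, the five standard quantities of the FJ model can be approximated with constant success probability in optimal time $\Theta(m)$, for every fixed relative error and for errors polynomially small in the average degree. The key step is a starting vector, built in order of decreasing degree, after which the number of digits required from a solver no longer depends on $n$.

The results are asymptotic and assume exact arithmetic. The constants are very large, we have not tried to optimize them, and we report no experiments. Two questions remain open: whether the factor $\log\mu$ can be removed on sparse graphs with heavy edges, and whether the dependence $\log(1/\eps)/\log(2\bar d)$ is the best possible.

\end{document}
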